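# A Pitman–Koopman–Darmois Theorem for the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck (IB) is often presented as a way around the Pitman–Koopman–Darmois theorem, which reserves small sufficient statistics for exponential families. We show that a form of the theorem survives the relaxation. Let $R_n(\varepsilon)$ be the least information that a representation must keep about $n$ i.i.d. observations in order to lose at most $\varepsilon$ nats about the parameter. We consider models that are analytic in the parameter, with an exponential moment condition and a positive Lipschitz prior on a box. The sample space and the encoder are unrestricted. We prove a dichotomy: *asymptotically, $R_n(n^{-a})/\log n$ grows at most linearly in $a$ for exponential families, and is at least $a(a+1)/4$ for every other model*. For identifiable models with nonsingular Fisher information that have smooth densities or are purely non-exponential, we *determine $R_n(\varepsilon)$ up to $o(1)$ nats* for all polynomially small $\varepsilon$. The answer is reverse water-filling on Efron's statistical curvature and its higher-order analogues. Discrete data are handled by Diophantine approximation on manifolds.

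## 1 Introduction

A sufficient statistic keeps everything that a sample says about an unknown parameter. By the Pitman–Koopman–Darmois (PKD) theorem, only exponential families have sufficient statistics whose dimension stays bounded as the sample grows (Darmois, 1935; Koopman, 1936; Pitman, 1936). The IB (Tishby et al., 2000) relaxes both requirements: it tolerates some loss of information, and it measures size in nats instead of dimensions. The PKD obstruction is a standard motivation for this relaxation (Shamir et al., 2010; Goldfeld and Polyanskiy, 2020). It also motivates the Bootstrapped Information Bottleneck (Anonymous, 2026), our starting point, which treats sufficiency as a hard constraint and gives up compression to meet it.

This motivation leaves a basic question open. *How much compression must be given up as the sufficiency constraint tightens, and does the answer still single out exponential families?* The classical theorem does not answer it. A Borel injection packs any sample into one real number, so PKD needs regularity of the statistic (Hipp, 1974), or extra structure when the data are discrete (Andersen, 1970). An IB encoder is an arbitrary Markov kernel.

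The closest result is that of Hayashi and Tan (2018). Under regularity conditions, they show that $\frac d2\log n$ nats are needed, and suffice, to reconstruct the law of a sample from a $d$-parameter model with small error. At that precision, exponential and non-exponential models look alike. It is also classical that retaining successive derivatives of the log-likelihood reduces the information loss, and that curvature governs the first correction (Fisher, 1925; Efron, 1975; Michel, 1978; Amari, 1985). That theory studies particular statistics and gives no rate lower bound for arbitrary encoders. Exact information curves are known in few cases, notably the Gaussian one (Chechik et al., 2005), and the general problem is NP-hard (Bruno and Vaccaro, 2026).

### 1.1 Summary of contributions

The theorems concern analytic models, as defined in Section 2.1.

- **A PKD theorem for the IB (Theorem 3.6).** The loss $n^{-a}$ costs $O((1+a)\log n)$ nats in an exponential family. In every other model it costs at least $(a(a+1)/4-o(1))\log n$. The data may be discrete and the model may be singular.
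- **The information curve near sufficiency (Theorem 3.4).** For regular models that have smooth densities or are purely non-exponential, we find $R_n(\varepsilon)$ up to $o(1)$ for polynomially small $\varepsilon$. This covers every regular one-parameter model that is not an exponential family, on any sample space.
- **Absence of lattice effects (Theorem 3.3).** In a purely non-exponential model, the derivatives of the log-likelihood satisfy a weak Cramér condition at most parameter values, even for integer-valued data. This is what makes the lower bounds independent of the sample space.

## 2 Information bottleneck for a statistical model

Let $\Theta\subset\mathbb R^d$ be a compact box with nonempty interior, and let $Y$ have a positive Lipschitz density $\pi$ on $\Theta$. Given $Y=\theta$, let $X=(Z_1,\dots,Z_n)$ be i.i.d. from $P_\theta(dz)=e^{\ell(z,\theta)}\mu(dz)$. Here $\mu$ is a probability measure on a standard Borel space $\mathcal Z$. The IB objective is

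$$
R_n(\varepsilon)=\inf\{I(X;T):\ T-X-Y,\ \ I(Y;T)\ge I(X;Y)-\varepsilon\}. \tag{IB}
$$

Write $\pi_X$ and $\pi_T$ for the posteriors of $Y$. The *loss* of $T$ is

$$
I(X;Y)-I(Y;T)=I(X;Y\mid T)=\mathbb E\,\mathrm{KL}(\pi_X\|\pi_T), \tag{1}
$$

so (IB) is a rate–distortion problem for the posterior (Harremoës and Tishby, 2007).

### 2.1 Models

**Definition 2.1.** The model is *analytic* if every $\ell(z,\cdot)$ extends holomorphically to a fixed open convex set $\Omega\subset\mathbb C^d$ containing $\Theta$, and $M(z)=\sup_\Omega|\ell(z,\cdot)|$ satisfies $\sup_{\theta\in\Theta}\mathbb E_\theta e^{cM}<\infty$ for some $c>0$. It is *regular* if, in addition, $\theta\mapsto P_\theta$ is injective and the Fisher information $F_\theta$ is positive definite on $\Theta$.

Let $\mathcal S$ be the space of measurable functions on $\mathcal Z$ modulo almost surely constant ones. Let $\|f\|_\theta$ denote standard deviation under $P_\theta$. Put $V_0(\theta)=\{0\}$ and

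$$
V_j(\theta)=\operatorname{span}\{\partial_\theta^\alpha\ell(\cdot,\theta):1\le|\alpha|\le j\}\subset\mathcal S.
$$

By analyticity, $\dim V_j(\theta)$ takes its maximum $D_j$ for almost every $\theta$. Set $r_j=D_j-D_{j-1}$.

**Definition 2.2.** An analytic model

- is an *exponential family of order $k$* if the differences $\ell(\cdot,\theta)-\ell(\cdot,\theta')$ span a subspace of $\mathcal S$ of dimension $k<\infty$ (curved families are included);
- is *purely non-exponential* if, for every $j$ and every finite-dimensional $W\subset\mathcal S$, we have $V_j(\theta)\cap W=\{0\}$ for almost every $\theta$;
- has *smooth densities* if $\mathcal Z$ is a connected open subset of some $\mathbb R^{d'}$, $\mu$ has a positive continuous density, and $\ell$ and its first two $z$-derivatives are jointly continuous on $\mathcal Z\times\Omega$.

When $d=1$, a model that is not an exponential family is purely non-exponential, and $r_j=1$ for all $j$ (Lemma A.1).

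### 2.2 The curvature spectrum

Fix $\theta$ in a regular model. Change coordinates linearly by $F_\theta^{-1/2}$, so that the Fisher information at $\theta$ is the identity. Let

$$
s_\alpha=\big(\partial^\alpha\ell(\cdot,\theta)-\mathbb E_\theta\,\partial^\alpha\ell(\cdot,\theta)\big)/\sqrt{\alpha!}\,.
$$

For $|\alpha|=j$, let $s_\alpha^\perp$ be the component of $s_\alpha$ orthogonal to $V_{j-1}(\theta)$. Let $K_j(\theta)$ be the covariance matrix of $(s^\perp_\alpha)_{|\alpha|=j}$. For almost every $\theta$ it has $r_j$ nonzero eigenvalues, which we denote by $\kappa_{j1}(\theta),\dots,\kappa_{jr_j}(\theta)$. They are bounded in $\theta$.

Always $r_1=d$ and $\kappa_{1i}=1$. For $d=1$ we have $K_2=\gamma^2/2$, where $\gamma$ is the statistical curvature of Efron (1975).

## 3 The price of sufficiency

### 3.1 Conditioning on the parameter

Let $Q$ range over random probability measures on $\Theta$ that may depend on *both* $X$ and $Y$. Define

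$$
R_n^\circ(\varepsilon)=\inf\{I(X;Q\mid Y):\ \mathbb E\,\mathrm{KL}(\pi_X\|Q)\le\varepsilon\}.
$$

**Lemma 3.1.** *Suppose $I(X;Y)<\infty$. Every encoder with loss at most $\varepsilon$ has $I(X;T\mid Y)\ge R_n^\circ(\varepsilon)$, and*

$$
I(X;Y)+R_n^\circ(\varepsilon)-\varepsilon\ \le\ R_n(\varepsilon)\ \le\ I(X;Y)+R_n^\circ(\varepsilon).
$$

*Proof outline.* The encoder cannot see $Y$, but it can use a draw from the posterior in its place. The full proof is in Appendix A.2.

### 3.2 Absence of lattice effects

Given $Y$, the posterior is close to a function of a sum of i.i.d. vectors. A lower bound requires this sum to be spread out at every polynomial scale, far below the resolution of the central limit theorem. This fails for Bernoulli data, where the sum lies on a lattice. To exclude such behavior we use the following result.

**Theorem 3.2** (Kleinbock and Margulis, 1998, Theorem 5.2 with Proposition 3.4)**.** *Let $\mathcal F$ be a finite-dimensional space of real-analytic functions on a connected open set $O\subset\mathbb R^d$. Let $\theta_*\in O$ and $L\ge1$. There are a ball $\mathsf B\subset O$ centered at $\theta_*$ and constants $C,c>0$ with the following property. Suppose that all minors of $H:O\to GL_L(\mathbb R)$ lie in $\mathcal F$, and that*

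$$
\sup_{\theta\in\mathsf B}|H(\theta)\mathbf q_1\wedge\dots\wedge H(\theta)\mathbf q_i|\ge1
$$

*for all $i$ and all linearly independent $\mathbf q_1,\dots,\mathbf q_i\in\mathbb Z^L$. Then, for all $s>0$,*

$$
\mathrm{Leb}\{\theta\in\mathsf B:\ |H(\theta)\mathbf q|<s\text{ for some }\mathbf q\in\mathbb Z^L\setminus\{0\}\}\le Cs^c .
$$

**Theorem 3.3** (Weak Cramér condition)**.** *Let an analytic model have smooth densities or be purely non-exponential. For all $J,B\ge1$ there is $c>0$ such that, for large $n$ and all $\theta$ outside a set of measure $n^{-c}$,*

$$
|\mathbb E_\theta e^{\mathrm if}|\le1-n^{-1/2}\quad\text{for all }f\in V_J(\theta)\text{ with }n^{-1/10}\le\|f\|_\theta\le n^B. \tag{2}
$$

*Proof outline.* If (2) fails, the differences $f(z)-f(z')$ are typically close to multiples of $2\pi$. Evaluating them at many pairs produces an integer vector close to a subspace that moves analytically with $\theta$. In a purely non-exponential model, no fixed subspace of small dimension meets all of these subspaces. This is enough to apply Theorem 3.2. The full proof is in Appendix A.3.

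Angst and Poly (2017) relate weak Cramér conditions to Diophantine properties of atoms. The role of fixed subspaces as obstructions is familiar from Aka et al. (2018).

### 3.3 The information curve

**Theorem 3.4** (Water-filling on curvatures)**.** *Consider a regular analytic model. Fix $a_0\ge1$ and an integer $J>2a_0$. For $n^{-a_0}\le\varepsilon\le n^{-1/a_0}$, put $\lambda_{ji}=n^{1-j}\kappa_{ji}(Y)$ and define $w$ by*

$$
\varepsilon=\frac12\,\mathbb E\sum_{j\le J}\sum_{i\le r_j}\min(\lambda_{ji},w).
$$

*If the model has smooth densities or is purely non-exponential, then, uniformly in this range of $\varepsilon$,*

$$
R_n(\varepsilon)=I(X;Y)+\frac12\,\mathbb E\sum_{j\le J}\sum_{i\le r_j}\log_+\frac{\lambda_{ji}}{w}+o(1). \tag{3}
$$

*The inequality "$\le$" in (3) holds for every regular analytic model.*

Here $\log_+=\max(\log,0)$. The first term has the familiar expansion (Clarke and Barron, 1994)

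$$
I(X;Y)=\frac d2\log\frac n{2\pi e}+\mathbb E\log\frac{\sqrt{\det F_Y}}{\pi(Y)}+o(1). \tag{4}
$$

*Proof outline.* The random part of the log-posterior is close to a polynomial whose degree-$j$ coefficients have variance of order $n^{1-j}$. After a volume-preserving shear, the divergence between nearby posteriors is the quadratic form with weights $\lambda_{ji}$. A sheared Gaussian channel gives the upper bound. For the lower bound, Theorem 3.3 lets us replace the coefficients by Gaussian ones, and we use the dual form of the rate–distortion function (Csiszár, 1974). Linder and Zamir (1999) treat locally quadratic distortions for a fixed source. The full proof is in Appendix A.4.

**Corollary 3.5.** *Let a regular analytic model have smooth densities or be purely non-exponential.*

*(a) For every $a>0$,*

$$
\lim_{n\to\infty}\frac{R_n(n^{-a})}{\log n}=\frac d2+\frac12\sum_{j\ge1}r_j\,(a+1-j)_+ .
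$$

*(b) As $a\to\infty$, this limit is asymptotic to $c\,a^{m+1}$ for some $c>0$ and some $m\in\{0,\dots,d\}$. Moreover, $m=0$ exactly for exponential families.*

*(c) For $\varepsilon$ in the range of Theorem 3.4, consider $R_n(\varepsilon)-I(X;Y)-\frac d2\log\frac d{2\varepsilon}$. It tends to $0$ if $n\varepsilon\to\infty$. If $n\varepsilon\to0$, it tends to $0$ for exponential families of order $d$, and to $+\infty$ for all other models.*

The proof is in Appendix A.5. Part (c) shows how far the IB escapes the PKD obstruction in these models: down to a loss of order $1/n$, and no further.

### 3.4 The dichotomy

The main theorem needs no identifiability, no condition on the Fisher information, and no smoothness in the data.

**Theorem 3.6** (PKD theorem for the IB)**.** *Consider any analytic model.*

*(i) If it is an exponential family of order $k$, there is $C$ such that $R_n(\varepsilon)\le k\log(n/\sqrt\varepsilon)+C$ for all $n\ge1$ and $0<\varepsilon\le1$.*

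*(ii) If it is not an exponential family, then for every $a>0$,*

$$
\liminf_{n\to\infty}\frac{R_n(n^{-a})-I(X;Y)}{\log n}\ \ge\ \rho(a):=\frac12\sum_{i\ge0}(a-i)_+\ \ge\ \frac{a(a+1)}4 .
$$

*If the model is also regular and $d=1$, the ratio converges to $\rho(a)$.*

*Proof outline.* Part (i) follows by rounding the sufficient statistic. For part (ii), we reveal enough about $Y$ to leave a regular one-parameter model that is not an exponential family, and apply Theorem 3.4. The full proof is in Appendix A.6.

The entropy of a discrete $T$ is at least $I(X;T)$. Part (ii) therefore also bounds the memory of any summary of the sample with loss at most $n^{-a}$.

## 4 Examples

**Cauchy location.** Here $\gamma^2=5/2$ (Efron, 1975), so $\kappa_{21}=5/4$. For fixed $c>0$, Theorem 3.4 gives

$$
R_n(c/n)-I(X;Y)-\tfrac12\log n\ \longrightarrow\
\begin{cases}-\frac12\log(2c-\frac54),&c\ge\frac54,\\[2pt] \frac12\log\frac5{4c^2},&c\le\frac54.\end{cases}
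$$

The curvature component rises above the water level at $c=5/4$.

**Negative binomial shape.** Fix the success probability and let $\Theta\subset(0,\infty)$. Up to a function of $z$ and a function of $\theta$, we have $\ell(z,\theta)=\sum_{0\le i<z}\log(\theta+i)$. The model is regular and is not an exponential family. Hence $R_n(n^{-a})/\log n\to\frac12+\rho(a)$, exactly as for the Cauchy model, although the data are integers.

**Bernoulli data.** Here $R_n(0)\le\log(n+1)$, so (3) fails at $\varepsilon=n^{-a}$ with $a>1$. The extra hypothesis in Theorem 3.4 cannot simply be dropped.

**A singular network.** Let an input $s$ be uniform on $[-1,1]$, and let its binary label have logit $\theta_1\tanh(\theta_2s)$, with $\theta\in[-1,1]^2$. This model is analytic but not regular. Its logits span an infinite-dimensional space, so Theorem 3.6(ii) applies to every summary of a training set.

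## 5 Limitations

The lower bounds are asymptotic for a fixed model and a polynomially small loss. The onset of the asymptotics depends on the model. The target $Y$ is a continuous parameter, as in the PKD theorem. For a finite label set, the log-likelihood ratios always span a finite-dimensional space, and the dichotomy does not arise. We do not prove an exact formula for singular models, or for models that satisfy neither hypothesis of Theorem 3.3. Theorem 3.6 still applies to them. Finally, the encoders use the model and the prior, and we make no claim about computation.

## 6 Conclusion

Among analytic models, exponential families are exactly those for which the coefficient of $\log n$ in $R_n(n^{-a})$ grows at most linearly in $a$. This characterization needs no regularity of the statistic or of the sample space. Under the hypotheses of Theorem 3.4, the curvature spectrum determines the cost of sufficiency up to a vanishing number of nats.

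## A Proofs

### A.1 Preliminaries

Constants $c,C>0$ may change from line to line. They never depend on $n$, $\varepsilon$ or $\theta$.

Cauchy's estimates give $|\partial^\alpha\ell|\le C_\alpha M$ near $\Theta$. They also give $|e^{\ell(z,\zeta)}|\le e^{\ell(z,\theta)+C|\zeta-\theta|M(z)}$ for complex $\zeta$ near $\theta\in\Theta$. Hence the covariances of the derivatives of $\ell$ are analytic near $\Theta$. We use the standard sublevel bound: a nonzero analytic function $u$ on a connected neighborhood of $\Theta$ satisfies

$$
\mathrm{Leb}\{\theta\in\Theta:|u(\theta)|<s\}\le Cs^c. \tag{5}
$$

Fix $J$ and write $D=D_J$. Choose derivatives $f_1,\dots,f_D$ of $\ell$ such that, at some parameter value, the first $D_j$ of them have order at most $j$ and form a basis of $V_j$, for each $j\le J$. Let $\Delta(\theta)$ be the determinant of their covariance matrix. They give such bases wherever $\Delta(\theta)\ne0$, and

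$$
c\,\Delta(\theta)^{1/2}|t|\le\Big\|\sum_it_if_i(\cdot,\theta)\Big\|_\theta\le C|t|. \tag{6}
$$

**Lemma A.1.** *Suppose the model is not an exponential family, and let $W\subset\mathcal S$ be finite-dimensional. There is a coordinate $k$ such that, for almost every $\theta$, the functions $\partial_k^j\ell(\cdot,\theta)$, $j\ge1$, are linearly independent modulo $W$.*

*Proof.* Fix $\theta_0$. Let $\mathcal H$ be $L^2(P_{\theta_0})$ modulo the constants and the square-integrable elements of $W$. The map $u(\theta)=\ell(\cdot,\theta)$ is analytic with values in the Hilbert space $\mathcal H$.

Suppose the claim fails. Then for each $k$ there is a least $J_k$ for which the Gram determinant of $\partial_ku,\dots,\partial_k^{J_k}u$ vanishes identically. Take a ball on which all the preceding determinants are nonzero. On it,

$$
\partial_k^{J_k}u=\sum_{1\le j<J_k}c_{kj}\,\partial_k^ju
$$

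with analytic coefficients. Differentiating expresses any $\partial^\alpha u$ with $\alpha_k\ge J_k$ through derivatives of lower total order. By induction, all derivatives at a point of the ball lie in one finite-dimensional space. By Taylor's formula and analytic continuation, so do all differences $u(\theta)-u(\theta')$. This is a contradiction. ∎

### A.2 Proof of Lemma 3.1

Let $T$ have loss at most $\varepsilon$. By (1), $Q=\pi_T$ is feasible for $R_n^\circ(\varepsilon)$, so $I(X;T\mid Y)\ge R_n^\circ(\varepsilon)$. The Markov condition gives $I(X;T)=I(Y;T)+I(X;T\mid Y)$, and the lower bound follows.

Conversely, take a kernel $(X,Y)\mapsto Q$ that is feasible for $R_n^\circ(\varepsilon)$. Draw $Y'\sim\pi_X$, independently of $Y$ given $X$. Let $T$ be the output of the kernel at $(X,Y')$. Then $T-X-Y$, and $(X,Y',T)$ has the law of $(X,Y,Q)$. Hence

$$
I(X;T)\le I(X;Y',T)=I(X;Y)+I(X;Q\mid Y).
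$$

Since $\pi_T=\mathbb E[\pi_X\mid T]$, the loss of $T$ is at most $\mathbb E\,\mathrm{KL}(\pi_X\|T)\le\varepsilon$. ∎

### A.3 Proof of Theorem 3.3

By (5) we may assume $\Delta(\theta)\ge n^{-1/10}$. Write $f=\sum_it_if_i(\cdot,\theta)$. By (6), it suffices to treat

$$
cn^{-1/10}\le|t|\le Cn^{B+1/20}. \tag{7}
$$

**Smooth densities.** Since $\mathcal Z$ is connected, the functionals $f\mapsto\partial f(z)/\partial z_e$ separate the elements of $V_J(\theta)$. Choose $D$ of them whose matrix on $f_1,\dots,f_D$ is invertible at some $\theta$. Its determinant is analytic in $\theta$. For any fixed $\delta>0$, its modulus is therefore at least $n^{-\delta}$ outside a set of measure $O(n^{-c})$.

For the remaining $\theta$, one of the chosen partial derivatives of $f$ has modulus $b\ge cn^{-\delta}|t|$ at its chosen point. Second derivatives near that point are at most $C|t|$. So this partial derivative has modulus in $[b/2,2b]$ on a cube of side $s=cn^{-\delta}$. Integrating along its direction gives, for every real $\omega$,

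$$
\mathbb E_\theta[1-\cos(f-\omega)]\ge cs^{d'}\min(1,bs)^2\ge cn^{-(d'+4)\delta-1/5}.
$$

The minimum of the left side over $\omega$ is $1-|\mathbb E_\theta e^{\mathrm if}|$. A small $\delta$ gives (2).

**Purely non-exponential models.** Choose an integer $m$ with $(m-D)/20>(B+2)D$, and put $L=mD$. Applying Definition 2.2 repeatedly, choose $\theta_1,\dots,\theta_m$ such that $\Delta(\theta_l)\ne0$ and the sum of the spaces $V_J(\theta_l)$ is direct.

For $\mathbf z=(z_l,z_l')_{l\le L}$, define the $L\times D$ matrix

$$
A(\theta)_{li}=\frac{f_i(z_l,\theta)-f_i(z_l',\theta)}{2\pi}.
$$

The square matrix $[A(\theta_1),\dots,A(\theta_m)]$ is invertible for a set of $\mathbf z$ of positive $\mu^{2L}$-measure. Indeed, while the rank is below $L$, a nonzero kernel vector represents a nonconstant function. A further random pair then raises the rank with positive probability.

*Step 1: a fixed tuple.* Fix such a $\mathbf z$. Constants in this step may depend on it. On $\Omega\cap\mathbb R^d$, set

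$$
\Pi=\det(A^\top A)\,\mathrm{Id}-A\operatorname{adj}(A^\top A)A^\top,\qquad H=n^{-B-2}\,\mathrm{Id}+n^{1/20}\,\Pi .
$$

Where $A$ has full rank, $\Pi$ is $\det(A^\top A)$ times the orthogonal projection onto $(\operatorname{range}A)^\perp$. By continuity $\Pi$ is positive semidefinite everywhere, so $H$ is invertible. The minors of $H$ are polynomials of degree at most $L$ in the entries of $\Pi$. They therefore lie in a finite-dimensional space of analytic functions that does not depend on $n$.

Cover $\Theta$ by finitely many balls from Theorem 3.2. By analyticity, each ball contains points $\theta_1',\dots,\theta_m'$ for which $[A(\theta_1'),\dots,A(\theta_m')]$ is invertible. Let $\omega=\mathbf q_1\wedge\dots\wedge\mathbf q_i\ne0$ with integer $\mathbf q$'s, so that $|\omega|\ge1$.

- Suppose $i<m$. Every $i$-dimensional subspace meets some $\operatorname{range}A(\theta_l')$ trivially, since otherwise it would contain $m$ independent vectors. By compactness of the Grassmannian, $\max_l|{\wedge^i}\Pi(\theta_l')\,\omega|\ge c|\omega|$. The matrices $H$ and $\Pi$ have a common orthonormal eigenbasis, so $\max_l|{\wedge^i}H(\theta_l')\,\omega|\ge cn^{i/20}$.
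- Suppose $i\ge m$. The matrix $H(\theta_1')$ has $D$ eigenvalues equal to $n^{-B-2}$, and the others are at least $cn^{1/20}$. Hence $|{\wedge^i}H(\theta_1')\,\omega|\ge cn^{(m-D)/20-(B+2)D}$.

Both bounds exceed $1$ for large $n$. By Theorem 3.2 and (5), outside a set of measure $O(n^{-c})$,

$$
|H(\theta)\mathbf q|\ge n^{-1/20}\ \text{ for all }\mathbf q\in\mathbb Z^L\setminus\{0\},\qquad\det(A^\top A)\ge n^{-1/10}.
$$

Take such a $\theta$ and any $t$ satisfying (7). Let $\mathbf q$ be an integer vector nearest to $At$, so that $|\mathbf q|\le n^{B+1}$. If $\mathbf q=0$, then $|At-\mathbf q|\ge cn^{-3/20}$. If $\mathbf q\ne0$, then $\Pi A=0$ gives

$$
n^{-1/20}\le|H\mathbf q|\le n^{-1}+Cn^{1/20}|At-\mathbf q|.
$$

In both cases, for large $n$,

$$
\operatorname{dist}(A(\theta)t,\mathbb Z^L)\ge n^{-1/5}\quad\text{for all }t\text{ satisfying (7)}. \tag{8}
$$

*Step 2: averaging over tuples.* The set of $(\mathbf z,\theta)$ for which (8) fails is measurable, since it suffices to test rational $t$. Let $\mathcal E_k$ be the set of tuples such that $M\le k$ at every entry and, for every $n$, (8) fails on a set of $\theta$ of measure at most $kn^{-1/k}$. By Step 1, some $\mathcal E_k$ has positive measure.

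By Fubini's theorem and Markov's inequality, for $\theta$ outside a set of measure $2kn^{-1/k}$, (8) holds on at least half of $\mathcal E_k$ in $\mu^{2L}$-measure. On $\mathcal E_k$, the density of $P_\theta^{2L}$ is at least $e^{-2Lk}$. Using $1-\cos2\pi x\ge8\operatorname{dist}(x,\mathbb Z)^2$, we obtain

$$
1-|\mathbb E_\theta e^{\mathrm if}|^2=\mathbb E_\theta[1-\cos(f(Z)-f(Z'))]\ge\frac8L\,\mathbb E_\theta\operatorname{dist}(A(\theta)t,\mathbb Z^L)^2\ge cn^{-2/5}.
$$

This implies (2). ∎

### A.4 Proof of Theorem 3.4

We write $\tilde O(u)$ for $O(u\log^Cn)$. Let $\Theta_n$ be the set of $\theta$ at distance at least $\log^{-3}n$ from $\partial\Theta$ for which $\Delta(\theta)\ge\log^{-C_0}n$. By (5), a large $C_0$ gives $\pi(\Theta\setminus\Theta_n)=O(\log^{-3}n)$.

Since $\lambda_{1i}=1$, we have $dw/2\le\varepsilon\le Dw/2$ for large $n$. Since $J>2a_0$ and $w$ is polynomially small, both $\tilde O(n^{-J/2})$ and $\tilde O(w^{3/2})$ are $o(w)$.

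We condition on $Y=\theta$ and use the coordinates of Section 2.2. All estimates are uniform over the stated sets of $\theta$.

#### Step 1: a finite-dimensional description of the posterior

This step holds for all $\theta\in\Theta$. Write points of $\Theta$ as $\vartheta=\theta+(nF_\theta)^{-1/2}h$. Let $\mathcal P$ be the space of polynomials in $h$ of degree at most $J$ without constant term. Give it the inner product for which the $e_\alpha=h^\alpha/\sqrt{\alpha!}$ are orthonormal.

Define the $\mathcal P$-valued feature $\phi$ by $\langle p,\phi\rangle=p(h)\mathbf 1\{|h|\le\log^2n\}$. Then $\|\phi\|=\tilde O(1)$. For $p\in\mathcal P$, set

$$
q_p(d\vartheta)\propto\exp\{-n\,\mathrm{KL}(P_\theta\|P_\vartheta)+\langle p,\phi\rangle\}\,\pi(d\vartheta),\qquad\Gamma_p=\operatorname{Cov}_{q_p}(\phi).
$$

The data determine the polynomial

$$
\eta_X=\sum_{1\le|\alpha|\le J}n^{-|\alpha|/2}\sum_{l\le n}s_\alpha(Z_l)\,e_\alpha .
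$$

Let $\mathbb G(\zeta)=n^{-1/2}\sum_l(\ell(Z_l,\zeta)-\mathbb E_\theta\ell(\cdot,\zeta))$. Let $\mathcal G$ be the event that $|\mathbb G|\le\log n$ on a fixed compact complex neighborhood of $\Theta$ in $\Omega$. With exponentially high probability, $\mathbb G$ is $C\sqrt n$-Lipschitz there. Bernstein's inequality on a $1/n$-net then gives $P_\theta^n(\mathcal G^c)\le e^{-c\log^2n}$ for large $n$. Since $\mathrm{KL}(\pi_X\|\pi)\le2\sum_lM(Z_l)$, using $Q=\pi$ on $\mathcal G^c$ costs only $o(w)$ in expected distortion.

The true posterior has the form of $q_p$, with $\langle p,\phi\rangle$ replaced by $\sqrt n(\mathbb G(\vartheta)-\mathbb G(\theta))$. On $\mathcal G$, Cauchy's estimates give three facts:

- This exponent has modulus at most $C|h|\log n$ on all of $\Theta$.
- It equals $\eta_X(h)+\tilde O(n^{-J/2})$ on the ball $|h|\le\log^2n$.
- $\eta_X$ lies in the convex set $\mathcal N$ of polynomials whose degree-$j$ part has norm at most $Cn^{(1-j)/2}\log n$ for each $j$.

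Regularity and compactness give $c|h|^2\le n\,\mathrm{KL}(P_\theta\|P_\vartheta)\le C|h|^2$. For $\pi_X$ on $\mathcal G$, and for $q_p$ with $p\in\mathcal N$, the unnormalized mass of $\{|h|\le1\}$ is therefore at least $n^{-C}$. That of $\{|h|>\log^2n\}$ is at most $e^{-c\log^4n}$.

It follows that, on $\mathcal G$, $\log(\pi_X/q_{\eta_X})$ is $\tilde O(n^{-J/2})$ on the ball and $O(n)$ outside it. Hence

$$
\mathrm{TV}(\pi_X,q_{\eta_X})+\mathrm{KL}(\pi_X\|q_{\eta_X})=\tilde O(n^{-J/2}). \tag{9}
$$

Put $\delta=p-\eta_X$. We have $|\log(q_{\eta_X}/q_p)|=\tilde O(\|\delta\|)$, and all third cumulants of $\phi$, under any law, are $\tilde O(1)$. So on $\mathcal G$, for every $p\in\mathcal P$,

$$
\mathrm{KL}(\pi_X\|q_p)\le\tfrac12\langle\delta,\Gamma_{\eta_X}\delta\rangle+\tilde O\big(\|\delta\|^3+n^{-J/2}(1+\|\delta\|)\big). \tag{10}
$$

#### Step 2: the local metric

Now let $\theta\in\Theta_n$, and let $p\in\mathcal N$ have linear part $u\cdot h$. On the ball, $n\,\mathrm{KL}(P_\theta\|P_\vartheta)=|h|^2/2+\tilde O(n^{-1/2})$. Thus the density of $q_p$ in the variable $h$ is $1+\tilde O(n^{-1/2})$ times that of $N(u,\mathrm{Id})$ there.

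This also verifies (4) under our assumptions. Evaluate $\mathrm{KL}(\pi_X\|\pi)$ with this approximation for $\theta\in\Theta_n$. For the other $\theta$, Step 1 bounds it by $O(\log^2n)$ on $\mathcal G$.

Let $U_u=\exp(u\cdot\nabla+\nabla^2/2)$ act on $\mathcal P$, with constants discarded. Hermite expansion gives

$$
\operatorname{Var}_{N(u,\mathrm{Id})}(\delta)=\sum_{\alpha\neq0}\frac{(\mathbb E\,\partial^\alpha\delta)^2}{\alpha!}=\|U_u\delta\|^2 .
$$

Both $U_u$ and its inverse have norm $\tilde O(1)$. Consequently

$$
\langle\delta,\Gamma_p\delta\rangle=(1+\tilde O(n^{-1/2}))\,\|U_u\delta\|^2,\qquad\|\Gamma_p^{\pm1}\|=\tilde O(1). \tag{11}
$$

Regard $K_j(\theta)$ as an operator on homogeneous polynomials of degree $j$. Let $o_{ji}$ be orthonormal eigenvectors for the $\kappa_{ji}$, chosen measurably in $\theta$. Let $\mathcal W_j$ be their span. We claim that

$$
\partial_k\mathcal W_{j+1}\subset\mathcal W_j\qquad(1\le j<J). \tag{12}
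$$

This is the classical prolongation property of fundamental forms (Griffiths and Harris, 1979). To prove it, note that $b\in\ker K_j$ exactly when $b(\partial)\ell(\cdot,\theta)\in V_{j-1}(\theta)$. Linear relations among the derivatives of order at most $j$ form the kernel of a smooth covariance matrix, whose rank is constant near $\theta$. Such a relation at $\theta$ therefore extends smoothly to nearby parameters. Differentiating it in direction $k$ shows that $h_kb\in\ker K_{j+1}$. Multiplication by $h_k$ is adjoint to $\partial_k$, and (12) follows.

Next define

$$
v_{ji}=\kappa_{ji}^{-1/2}\sum_{|\alpha|=j}\langle o_{ji},e_\alpha\rangle s_\alpha^\perp,\qquad\xi=n^{-1/2}\sum_{l\le n}v(Z_l)\in\mathbb R^D,\qquad\Lambda=\operatorname{diag}(\lambda_{ji}).
$$

The $v_{ji}$ form a centered orthonormal basis of $V_J(\theta)$, so $\xi$ has identity covariance. By (6), $|v|\le\tilde O(1)(1+M)$, and $|\xi|=\tilde O(1)$ on $\mathcal G$. By (6) and eigenvalue interlacing, $\kappa_{ji}\ge c\Delta(\theta)$.

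Expanding the $s_\alpha$ in this basis shows that $\eta_X=\eta(\xi)$ almost surely, for a linear map $\eta:\mathbb R^D\to\mathcal P$. We remove the exceptional null set from $\mathcal G$. A coordinate of level $j'<j$ enters the degree-$j$ part with coefficient $O(n^{(1-j)/2})$. Therefore

$$
\eta(y)=\sum_{j,i}\sqrt{\lambda_{ji}}\,y_{ji}\,o_{ji}+\tilde O(n^{-1/2})\,|\Lambda^{1/2}y|.
$$

By (12), $U_u$ preserves $\bigoplus_j\mathcal W_j$. In the basis $(o_{ji})$, it is the identity plus a matrix that strictly lowers the degree. Put $S_u=\Lambda^{-1/2}U_u\Lambda^{1/2}$ in this basis. Since $\lambda_{j'i'}/\lambda_{ji}=\tilde O(1/n)$ for $j'>j$,

$$
S_u=\mathrm{Id}+\tilde O(n^{-1/2}),\qquad\det S_u=1. \tag{13}
$$

Together with (11), this gives, for all $y\in\mathbb R^D$,

$$
\langle\eta(y),\Gamma_p\eta(y)\rangle=(1+\tilde O(n^{-1/2}))\,|\Lambda^{1/2}S_uy|^2. \tag{14}
$$

#### Step 3: the upper bound

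On $\mathcal G^c$ we always output $Q=\pi$.

For $\theta\notin\Theta_n$, on $\mathcal G$ round $\eta_X$ to a point $p$ of a grid of mesh $n^{-J}$, and output $q_p$. The rate is $O(\log n)$, and by (10) the distortion is $o(w)$. These $\theta$ contribute $o(1)$ to the average rate.

For $\theta\in\Theta_n$, put $\nu=1/\log n$ and let $N$ be an independent standard Gaussian vector. Coordinatewise, define

$$
b=\min(1,w/\lambda),\qquad\chi=b\,\xi-\sqrt{b(1-b+\nu)}\,N.
$$

On $\mathcal G$ let $S=S_u$, where $u\cdot h$ is the linear part of $\eta_X$. On $\mathcal G^c$ let $S=\mathrm{Id}$. Set $y=\xi-S^{-1}\chi$, and output $Q=q_{\eta(y)}$ on $\mathcal G$.

Because $\det S=1$, the differential entropy of $y$ given $X$ is $\frac12\sum\log(2\pi e\,b(1-b+\nu))$. Each coordinate satisfies $\mathbb E_\theta(\xi-\chi)^2=1-b+b\nu$. By (13), each coordinate of $y$ therefore has second moment at most $(1+o(1))(1-b+\nu)$. The Gaussian maximum-entropy bound, and the fact that $\mathbf 1_{\mathcal G}$ has entropy $o(1)$, give

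$$
I(X;Q\mid Y=\theta)\le\tfrac12\sum\log(1/b)+o(1)=\tfrac12\sum\log_+(\lambda/w)+o(1).
$$

We also have $\mathbb E_\theta|\Lambda^{1/2}\chi|^2=(1+\nu)\sum\min(\lambda,w)$ and $\mathbb E_\theta[|\Lambda^{1/2}\chi|^3\mathbf 1_{\mathcal G}]=\tilde O(w^{3/2})$. By (10), (11) and (14),

$$
\mathbb E_\theta\,\mathrm{KL}(\pi_X\|Q)\le\tfrac12\sum\min(\lambda,w)+o(w).
$$

Run this construction with $(1-s)w$ in place of $w$, for a fixed $s\in(0,1)$. The average distortion is at most $\varepsilon-dsw/2+o(w)\le\varepsilon$. The rate bound rises by at most $\frac D2\log\frac1{1-s}$. Lemma 3.1, followed by $s\to0$, proves "$\le$" in (3).

#### Step 4: Gaussian coupling

Assume now one of the two hypotheses of Theorem 3.3. Remove from $\Theta_n$ the exceptional set of that theorem for $B=J+1$. For $\theta\in\Theta_n$, consider the characteristic function of $\xi+n^{-J-1}N$ at $t$.

- For $|t|\le n^{2/5}$, use $\log\mathbb E_\theta e^{\mathrm is\cdot v}=-|s|^2/2+\tilde O(|s|^3)$ with $s=t/\sqrt n$. The difference from $e^{-|t|^2/2}$ is $\tilde O(n^{-1/2})(1+|t|^3)e^{-|t|^2/4}$.
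- For $n^{2/5}\le|t|\le n^{J+3/2}$, its modulus is at most $e^{-\sqrt n}$ by (2).
- For larger $|t|$, the Gaussian factor has integral at most $e^{-cn}$.

By Fourier inversion, the density of $\xi+n^{-J-1}N$ is uniformly within $\tilde O(n^{-1/2})$ of the standard normal density. Integrating over a ball of radius $\log n$ gives the same bound in total variation. We can therefore couple $X$ with a standard Gaussian vector $g$ so that

$$
\mathcal G'=\mathcal G\cap\{|\xi-g|\le n^{-J},\ |g|\le\log n\}
$$

has probability $1-\tilde O(n^{-1/2})$.

#### Step 5: the lower bound

Put $\tau=w\log^3n$. Fix any probability measure $Q$ on $\Theta$, and write $Q\phi$ for the mean of $\phi$ under $Q$. We claim that there are $y\in\mathbb R^D$ and a matrix $S$ satisfying (13) such that, on $\mathcal G'\cap\{\mathrm{KL}(\pi_X\|Q)\le\tau\}$,

$$
\mathrm{KL}(\pi_X\|Q)\ge\tfrac12|\Lambda^{1/2}S(g-y)|^2-o(w), \tag{15}
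$$

uniformly in $Q$.

We may suppose that some $x_0\in\mathcal G$ has $\mathrm{KL}(\pi_{x_0}\|Q)\le\tau$. Put $p_0=\eta_{x_0}$ and $\Gamma=\Gamma_{p_0}$, and define

$$
p_Q=p_0+\Gamma^{-1}(Q\phi-q_{p_0}\phi).
$$

Take any $x\in\mathcal G$ with $\mathrm{KL}(\pi_x\|Q)\le\tau$. By Pinsker's inequality and (9), the measures $Q$, $q_{p_0}$ and $q_{\eta_x}$ are within $O(\sqrt\tau)$ of each other in total variation. The map $p\mapsto q_p\phi$ has derivative $\Gamma_p$. By (11) and convexity of $\mathcal N$, we get $\|\eta_x-p_0\|=\tilde O(\sqrt\tau)$. With $\delta=\eta_x-p_Q$, it follows that

$$
\|\delta\|=\tilde O(\sqrt\tau),\qquad\pi_x\phi-Q\phi=\Gamma\delta+\tilde O(\tau),\qquad\operatorname{Cov}_Q(\phi)=\Gamma+\tilde O(\sqrt\tau).
$$

The Donsker–Varadhan inequality gives

$$
\mathrm{KL}(\pi_x\|Q)\ge\langle\delta,\pi_x\phi\rangle-\log\int e^{\langle\delta,\phi\rangle}dQ=\tfrac12\langle\delta,\Gamma\delta\rangle-\tilde O(\tau^{3/2}).
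$$

Let $\eta(y)$ be the $\Gamma$-orthogonal projection of $p_Q$ onto the range of $\eta$. Replacing $\delta$ by $\eta(\xi-y)$ can only decrease the quadratic form, which is $\tilde O(\tau)$. Apply (14) at $p_0$, and replace $\xi$ by $g$. All errors are $o(w)$, which proves (15).

Now write $\beta=\lambda/w$ coordinatewise, and define

$$
\psi(g)=\tfrac12\sum\big[\log_+\beta+\min(1,\beta)\,g^2\big].
$$

For every $y'\in\mathbb R^D$,

$$
\mathbb E\exp\Big\{\psi(g)-\tfrac12\sum\beta\,(g-y')^2\Big\}\le1. \tag{16}
$$

Indeed, a coordinate with $\beta\ge1$ contributes the factor $1$. A coordinate with $\beta<1$ contributes $\exp\{(\beta^2-\beta)y'^2/2\}$.

Define $\Phi(X,g,Q)=\psi(g)-\mathrm{KL}(\pi_X\|Q)/w$ on $\mathcal G'$, and $\Phi=-\log n$ elsewhere. On $\mathcal G'$ we have $\psi=O(\log^2n)$, so $\Phi\le-\log n$ wherever the divergence exceeds $\tau$.

On the rest of $\mathcal G'$, use (15) and change variables to $Sg$. By (13), the Jacobian is $1$. On $|g|\le\log n$, both $\psi$ and the Gaussian log-density change by $o(1)$. Thus (16) gives $\mathbb E_\theta e^{\Phi(X,g,Q)}\le1+o(1)$, uniformly over fixed $Q$.

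Finally, let $Q$ be random and feasible for $R_n^\circ(\varepsilon)$. Take $g$ independent of $Q$ given $(X,Y)$. Apply the Donsker–Varadhan inequality to the joint law of $((X,g),Q)$ and the product of its marginals, given $Y=\theta$. This yields $I(X;Q\mid Y=\theta)\ge\mathbb E_\theta\Phi-o(1)$. By Cauchy–Schwarz, the complement of $\mathcal G'$ contributes $o(1)$ to the expectation of $\psi+\log n$. Hence

$$
I(X;Q\mid Y=\theta)+\frac{\mathbb E_\theta\,\mathrm{KL}(\pi_X\|Q)}w\ge\frac12\sum\Big[\log_+\frac\lambda w+\frac{\min(\lambda,w)}w\Big]-o(1).
$$

For $\theta\notin\Theta_n$, the left side is nonnegative and the right side is $O(\log n)$. Integrate over $\theta$ and cancel $\varepsilon/w$ to obtain

$$
R_n^\circ(\varepsilon)\ge\tfrac12\,\mathbb E\sum\log_+(\lambda/w)-o(1).
$$

Lemma 3.1 completes the proof. ∎

### A.5 Proof of Corollary 3.5

(a) We have $w\asymp n^{-a}$, and the $\kappa_{ji}$ are bounded and almost surely positive. Divide (3) by $\log n$, and use (4) and dominated convergence.

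(b) The proof of (12) shows that, for almost every $\theta$, $\bigoplus_{j\ge1}\ker K_j(\theta)$ is a homogeneous ideal of $\mathbb R[h_1,\dots,h_d]$. The quotient has Hilbert function $r_j$. By Hilbert's theorem, $r_j$ is eventually zero, in which case put $m=0$, or eventually a polynomial of degree $m-1\le d-1$. Summation gives the stated growth. Finally, $m=0$ means that all derivatives at a generic point span a finite-dimensional space. By analyticity, this holds exactly for exponential families.

(c) If $n\varepsilon\to\infty$, then $\lambda_{ji}=o(w)$ for $j\ge2$, so $w\sim2\varepsilon/d$ and the difference tends to $0$. In an exponential family of order $d$, we have $r_j=0$ for $j\ge2$, and the same conclusion holds for all $\varepsilon$ in the range.

In any other model $r_2>0$. Otherwise the second derivatives would be analytic combinations of the first, and all derivatives would lie in $V_1$. Since $w\le2\varepsilon/d$, the difference is at least $\frac12\mathbb E\log_+(\kappa_{21}/(nw))-o(1)$. This diverges when $n\varepsilon\to0$. ∎

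### A.6 Proof of Theorem 3.6

(i) Write $\ell(z,\theta)=\ell(z,\theta_0)+b(\theta)\cdot t(z)-A(\theta)$. Here the $k$ coordinates of $t$ are differences of log-likelihoods, so $|t|\le CM$, and $b$ is continuous on $\Theta$.

Let $T$ be $\sum_lt(Z_l)$ rounded to the grid $\delta\mathbb Z^k$. Substituting $T$ for the sum changes the log-posterior by a function of oscillation at most $C\delta$. By Hoeffding's lemma, the loss is at most $C\delta^2$. Each coordinate of $T/\delta$ is an integer with mean absolute value at most $Cn/\delta$. So the entropy of $T$ is at most $k\log(n/\delta)+C$. Take $\delta=c\sqrt\varepsilon$.

(ii) First let the model be regular with $d=1$. By Lemma A.1, it is purely non-exponential and every $r_j$ equals $1$. Theorem 3.4 and Lemma 3.1 give

$$
R_n^\circ(\varepsilon_n)/\log n\to\rho(a)\quad\text{whenever }\varepsilon_n=n^{-a+o(1)}. \tag{17}
$$

This proves the last assertion of the theorem.

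For a general model, apply Lemma A.1 with $W=\{0\}$, and suppose that it gives the first coordinate. On almost every line in that direction, no segment is an exponential family.

The set on which $\partial_1\ell(\cdot,\theta)\ne0$ in $\mathcal S$ is open and has full measure. Near a point $\theta_*$ of this set, the covariance under $P_{\theta_*}$ of $\partial_1\ell(\cdot,\theta)$ with $\partial_1\ell(\cdot,\theta_*)$ is positive. Short segments in the first direction are therefore identifiable and have positive Fisher information. Given $s>0$, choose finitely many disjoint boxes with this property and with total prior mass at least $1-s$.

Let $V$ record $(Y_2,\dots,Y_d)$ and the box containing $Y$, if there is one. For almost every value $v$ that names a box, the conditional model is a regular analytic one-parameter model that is not an exponential family. Its prior is positive and Lipschitz.

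Take any encoders $T_n$ with loss at most $n^{-a}$. Since $V$ is a function of $Y$,

$$
I(X;Y\mid T_n,V)\le I(X;Y\mid T_n)\le n^{-a}.
$$

Let $\mathcal B_n$ be the set of $v$ whose conditional loss exceeds $n^{-a}\log n$. Its probability is at most $1/\log n$. By Lemma 3.1 and (17), for almost every $v$ that names a box,

$$
\liminf_{n\to\infty}\Big[\frac{I(X;T_n\mid Y,V=v)}{\log n}+\rho(a)\,\mathbf 1\{v\in\mathcal B_n\}\Big]\ge\rho(a).
$$

Fatou's lemma gives $\liminf_nI(X;T_n\mid Y)/\log n\ge(1-s)\rho(a)$. Let $s\to0$, and use

$$
I(X;T_n)\ge I(X;Y)-n^{-a}+I(X;T_n\mid Y).
$$

Finally, $\rho$ is the piecewise linear interpolation at the integers of the convex function $a(a+1)/4$, so it dominates that function. ∎
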